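# THE GRADIENT COMPLEXITY OF CURVED VALLEYS IN UNCONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjugate gradient formulas are routinely compared on functions with narrow curved valleys. We determine, up to logarithmic factors, how many gradients a deterministic method needs on such functions in large dimension. We assume that $f$ is $C^2$ and that, within a distance $r$ of an enlarged level set, its Hessian has a well-conditioned group of large eigenvalues separated from the others by a fixed large ratio. The other eigenvalues must be small where the gradient is small. Convexity, fixed eigenspaces and a Lipschitz Hessian are not assumed. Let $\kappa$ be the stiffness of the valley, and keep the other parameters fixed. If $r>0$, a ravine method that knows these parameters finds an approximate stationary point with $O(\log^2\kappa)$ gradients. On a function of the same class, every conjugate gradient formula with every descent line search needs $\Omega(\kappa^{1/4})$ iterations. If $r=0$, the optimal order is $\kappa^{1/4}$, up to logarithms.

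*2010 Mathematics Subject Classification.* 65K10, 90C26, 90C60.

*Key words and phrases.* Conjugate gradient method, curved valley, ravine method, level set, complexity.

## 1. INTRODUCTION

Let $f:\mathbb R^n\to\mathbb R$ be a $C^2$ function with gradient $g$, and consider the problem

$$\min\{f(x)\mid x\in\mathbb R^n\}. \tag{1.1}$$

Given an initial point $x_0$, we call $x$ an *$\epsilon$-solution* if $f(x)\le f(x_0)$ and $\|g(x)\|\le\epsilon$. A conjugate gradient method looks for one by the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}, \tag{1.2}$$

where $g_k=g(x_k)$. The stepsize usually satisfies the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k, \tag{1.3}$$

with $0<\delta<\sigma<1$. Two of the many choices of $\beta_k$ are those of Fletcher and Reeves [1] and Zhang [2]:

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{NPRP}=\beta_k^{FR}\left(1-\frac{|g_k^Tg_{k-1}|}{\|g_k\|\|g_{k-1}\|}\right).$$

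Malik et al. [3] modified the second formula and proved global convergence of the resulting MMSSS2 method for small $\sigma$. They assume a Lipschitz gradient on a neighbourhood of the level set, and the width of this neighbourhood plays no role in their proof. Their evidence of efficiency comes from 98 test problems. The first eight, and several others, have the form

$$f(x)=\varphi(x)+\Lambda\|h(x)\|^2 \tag{1.4}$$

with $h$ nonlinear and $\Lambda$ large, so that $f$ has a narrow curved valley along $\{h=0\}$. We ask how fast such a valley can be descended using only gradients of $f$, and whether some choice of $\beta_k$ achieves that speed.

General bounds do not answer these questions. With an $L$-Lipschitz gradient and initial gap $\Delta$, the optimal complexity is of order $L\Delta/\epsilon^2$ [4]. A Lipschitz Hessian improves the power of $\epsilon$ [5], but for (1.4) both bounds grow as powers of $\Lambda$. Kelner et al. [6] obtain polylogarithmic dependence on the stiffness for sums of strongly convex functions on fixed orthogonal subspaces, whose valleys are straight. Goujaud et al. [7] exploit a spectral gap for quadratics, and locally for other functions. Su et al. [8] study first-order methods under uniform nondegeneracy of the Hessian.

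The idea of alternating long steps along a valley with short steps across it is old. It underlies the ravine method of Gelfand and Tsetlin [9] and the projective integrators of Gear and Kevrekidis [10]. Davis et al. [11] use it to prove local, nearly linear convergence for smooth functions with fourth-order growth.

In this paper we give a global and dimension-free analysis under conditions on the Hessian eigenvalues alone. Let $\Delta\ge f(x_0)-\inf f$ be finite, let $r\ge0$, and put

$$\omega=\{x\mid f(x)\le f(x_0)+\Delta\},\qquad \omega_r=\{x\mid \operatorname{dist}(x,\omega)\le r\}.$$

Fix the absolute constant $\theta=10^{-13}$. No constant in this paper has been optimized.

**Assumption 1.** *There are $K\ge1$ and $L,a>0$ such that the following hold at every $x\in\omega_r$.*

*(A1) Every eigenvalue of $\nabla^2f(x)$ lies in $[-\theta L/K,\theta L/K]\cup[L/K,L]$.*

*(A2) The eigenvalues in the first interval have modulus at most $a\max\{1,\|g(x)\|^2/\epsilon^2\}$.*

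We write

$$\kappa=\frac La,\qquad Q=\frac{a\Delta}{\epsilon^2},\qquad \bar r=\max\left\{r,\sqrt{\Delta/L}\right\},$$

and suppose throughout that $\kappa\ge2$ and $Q\ge1$.

Condition (A1) asks for a gap whose ratio does not grow with $\kappa$. A gap of ratio comparable to $\kappa$ is required only at nearly stationary points, and (A2) says nothing where $\|g\|\ge\epsilon\sqrt\kappa$. This freedom matters because, in a curved valley, the small eigenvalues grow as one climbs the wall. Gradient-dependent bounds on the whole Hessian were introduced in [12].

Under Assumption 1 we prove the following.

1. An $\epsilon$-solution can be found with
$$Q\left(1+\sqrt{\frac{\epsilon}{a\bar r}}\right) \tag{1.5}$$
gradient evaluations, up to a factor $C(K)\log^2\kappa$ (Theorem 3.2). In particular, if $r\ge\epsilon/a$, then $a$ replaces $L$ in the classical bound.
2. For $K=2$, $Q\ge32$ and large $\kappa$, every deterministic method needs order (1.5) evaluations in large dimension (Theorem 4.1). Thus the width of the neighbourhood determines the complexity.
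3. For $Q\ge32$ and large $\kappa/Q$, there is a function on which $O(Q\log^2\kappa)$ gradients suffice, but (1.2)–(1.3) needs $\Omega(Q^{3/4}\kappa^{1/4})$ iterations for every choice of $\beta_k$ (Theorem 4.2).

## 2. NEW FORMULA AND ALGORITHM

Let $T(x)=x-g(x)/L$ be the gradient step and let $\nu=\lceil10^6K\rceil$. As in the ravine method [9], we extrapolate through two points on the valley floor and then return to the floor. We use the formula

$$s_j=q_j-q_{j-1},\qquad \beta_j=\min\left\{2,\frac{\ell}{\|s_j\|}\right\},\qquad q_{j+1}=T^{\nu J}(q_j+\beta_js_j), \tag{2.1}$$

where $\ell$ and $J$ are given below. The extrapolated point may lie far above the level $f(x_0)$.

The constants $c,\tau_0\in(0,1)$ in the algorithm depend only on $K$ and are fixed in Section 3.

**Algorithm 1.**

**Step 1.** Given $x_0,\epsilon,L,K,a,\bar r$, set $p=x_0$.

**Step 2.** Let $\gamma=\|g(p)\|$. If $\gamma\le\epsilon$, return $p$. Otherwise put $\tau=2\cdot10^{14}a\gamma^2/(L\epsilon^2)$.

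**Step 3.** If $\tau>\tau_0$, replace $p$ by $T(p)$ and go to Step 2.

**Step 4.** Put
$$J=\lceil\log_2(1/\tau)\rceil,\quad N=\lceil J/c\rceil,\quad R=\frac{c\gamma}{L\tau},\quad \ell=\min\left\{R,\ c\sqrt{\frac{\gamma\bar r}{L\tau}}\right\}.$$
Let $q_0=p$ and $q_1=T^N(p)$. If $\|g(q_1)\|\le\gamma/2$, replace $p$ by $q_1$ and go to Step 2.

**Step 5.** For $j=1,2,\dots$, compute $q_{j+1}$ by (2.1) as long as $\|q_j-p\|<R$.

**Step 6.** Replace $p$ by the last point computed and go to Step 2.

The algorithm stores a fixed number of vectors and uses no function values.

## 3. CONVERGENCE ANALYSIS

In this section Assumption 1 holds. After dividing $f,a,\epsilon,\Delta$ by $L$, we may take $L=1$. Write

$$D(y,x)=f(y)-f(x)-g(x)^T(y-x).$$

The segment between two points of a curved floor passes through a region where (A2) gives little information. We therefore compare such points along paths on which the gradient stays small.

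**Definition 3.1.** Let $0<\tau\le1/(2K)$. A path is *$(\tau,G)$-short* if its length is at most $G/\tau$ and $\|g\|\le G$ along it. The triple $(p,\tau,G)$ is *split* if the spectrum of $\nabla^2f$ lies in $[-\tau/2,\tau/2]\cup[1/K,1]$ at the end of every $(\tau,G)$-short path from $p$.

**Definition 3.2.** If $\|g(p)\|\le G$, then $U(p,\tau,G)$ is the path component of $p$ in the set $\{x\mid \tau\|x-p\|\le G,\ \|g(x)\|\le G\}$.

The first lemma uses the path-lifting argument of Hadamard's inverse function theorem, in the local form of John [13].

**Lemma 3.1.** *Let $G>0$ and $\|g(p)\|\le G$, and let $(p,\tau,8G)$ be split.*

*(a) The maps $\Phi_\pm(x)=g(x)\pm\tau(x-p)$ have $C^1$ right inverses $\Psi_\pm$ on the open ball of radius $7G/2$ about $g(p)$. Every value of $\Psi_\pm$ is the end of a $(\tau,8G)$-short path from $p$.*

*(b) Every point of $U(p,\tau,G)$ is the end of such a path. For $x,y\in U(p,\tau,G)$,*

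$$-\frac\tau2\|y-x\|^2\le D(y,x)\le\tau\|y-x\|^2+K\|g(y)-g(x)\|^2. \tag{3.1}$$

*Proof.* For $\lambda\in[-\tau/2,\tau/2]\cup[1/K,1]$ we have

$$|\lambda\pm\tau|\ge\frac\tau2,\qquad \left|\frac{\lambda}{\lambda\pm\tau}\right|\le\frac1{1-K\tau}\le2. \tag{3.2}$$

Let $\Phi$ be either map and let $v$ be in the ball. Lift the segment from $g(p)$ to $v$ through $\Phi$, starting at $p$. By (3.2), the lift has length less than $7G/\tau$, and $\|g\|<8G$ along it. It is Lipschitz, so it has a limit at the end of any interval of existence, and $\Phi'$ is nonsingular at that limit. Hence the whole segment lifts.

Let $\Psi(v)$ be the endpoint. Cover the lift by finitely many open sets on which $\Phi$ is a diffeomorphism. This shows that $\Psi$ is a local inverse of $\Phi$ near $v$, which proves (a).

Let $x(s)$ be a path from $p$ in $U(p,\tau,G)$. Then $\|\Phi(x(s))-g(p)\|\le3G$. The set of $s$ with $\Psi(\Phi(x(s)))=x(s)$ contains $0$, is closed, and is open by local injectivity of $\Phi$. Thus $\Psi\circ\Phi$ is the identity on $U(p,\tau,G)$, which gives the first claim of (b).

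Put $u=y-x$ and $w=g(y)-g(x)$. The image under $\Psi_-$ of the segment from $\Phi_-(x)$ to $\Phi_-(y)$ joins $x$ to $y$. Integrating the derivative of $g$ along it and using (3.2), we get $(1-K\tau)\|w\|\le\|w-\tau u\|$. Squaring gives

$$w^Tu\le\frac\tau2\|u\|^2+K\|w\|^2. \tag{3.3}$$

Next let $v=w+\tau u$ and $z(s)=\Psi_+(\Phi_+(x)+sv)$ for $0\le s\le1$. Then

$$\frac{d}{ds}\Big(D(z,x)+\frac\tau2\|z-x\|^2\Big)=s\,v^T(\nabla^2f(z)+\tau I)^{-1}v\ge0.$$

This proves the lower bound in (3.1). The upper bound follows from it, from (3.3), and from $D(y,x)+D(x,y)=w^Tu$. □

The next lemma shows that after $\nu$ gradient steps, the gradient remains almost constant for a long time.

**Lemma 3.2.** *Let $G=\|g(p)\|$, let $(p,\tau,16G)$ be split, and put $p_i=T^i(p)$. For $k\le1/\tau$, the polygon through $p_0,\dots,p_k$ satisfies $\|g\|\le2G$, and for $i<k$,*

$$\|g(p_{i+1})\|\le(1+\tau/2)\|g(p_i)\|,\qquad f(p_{i+1})\le f(p_i)-\tfrac12\|g(p_i)\|^2. \tag{3.4}$$

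*Moreover,*

$$\|g(p_k)-g(p_\nu)\|\le G/10\qquad\text{for }\ \nu\le k\le10^{-6}/\tau. \tag{3.5}$$

*Proof.* We may assume $G>0$. Write $g_i=g(p_i)$. While the polygon is $(\tau,16G)$-short, we have $g(p_i-sg_i)=M_i(s)g_i$ for $0\le s\le1$, where $M_i(s)$ is symmetric and $0\preceq M_i(s)\preceq(1+\tau/2)I$. Hence $\|g\|\le e^{1/2}G$ along it, and by continuity it remains short for all $k\le1/\tau$. This gives (3.4) and places the polygon in $U(p,\tau,2G)$.

The function $s\mapsto g_i^Tg(p_i-sg_i)$ has derivative at most $\tau\|g_i\|^2/2$. Its value at $1$ is $g_i^TM_i(1)g_i\ge\|g_{i+1}\|^2/(1+\tau/2)$. Integration gives

$$f(p_i)-f(p_{i+1})\ge\|g_{i+1}\|^2-4\tau G^2.$$

Since $p_0-p_k=\sum_{i<k}g_i$, it follows that

$$D(p_0,p_k)\ge\frac12\sum_{i<k}\left(\|g_i-g_k\|^2+\|g_i\|^2-\|g_k\|^2\right)-5G^2.$$

By (3.4), $\|g_k\|^2-\|g_i\|^2\le4\tau kG^2$. By (3.1), $D(p_0,p_k)\le(4\tau k^2+9K)G^2$. Therefore

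$$\sum_{i<k}\|g_i-g_k\|^2\le(12\tau k^2+28K)G^2.$$

If $1\le j\le k\le2j$, Jensen's inequality now shows that both $g_j$ and $g_k$ lie within $7G(\sqrt{K/j}+\sqrt{\tau j})$ of the mean of $g_0,\dots,g_{j-1}$. Applying this for $j=\nu,2\nu,4\nu,\dots$ and summing two geometric series, we obtain

$$\|g_k-g_\nu\|\le50G\left(\sqrt{K/\nu}+\sqrt{\tau k}\right)\qquad(\nu\le k\le1/\tau).$$

This implies (3.5). □

Now fix a pass of Algorithm 1 that reaches Step 4 with $f(p)\le f(x_0)$, and let $\gamma,\tau,J$ be its parameters. We choose $\tau_0$ last. Thus $\tau$ and $J\sqrt\tau$ may be assumed smaller than any given constant depending on $K$ and $c$. Put

$$U=U(p,\tau,10^6\gamma),\qquad R_0=10^{-6}\gamma/\tau.$$

Along a $(\tau,10^7\gamma)$-short path from $p$, the function increases by at most $10^{14}\gamma^2/\tau=\epsilon^2/(2a)\le\Delta/2$. Such a path lies in $\omega$, so Assumption 1 shows that $(p,\tau,10^7\gamma)$ is split. This has two consequences.

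**(F1)** Inequality (3.1) holds on $U$. Also, $(x,\tau',G)$ is split whenever $x\in U$, $\tau\le\tau'\le1/(2K)$ and $G\le2\cdot10^6\gamma$.

**(F2)** We have $\gamma\le\sqrt\tau\,\bar r$, and the ball of radius $\bar r/2$ about any $z\in U$ lies in $\omega_r$.

Fact (F1) follows from Lemma 3.1(b) by joining paths. For (F2), note that $10^7\gamma\le\sqrt{\tau\Delta/2}$. Hence $\|g(z)\|\le\sqrt\Delta/2$, while $f(z)\le f(x_0)+\Delta/2$. On a segment from $z$ of length $\sqrt\Delta/2$, the function increases by at most $3\Delta/8$ as long as the segment stays in $\omega$. The segment therefore cannot leave $\omega$. The ball of radius $r$ lies in $\omega_r$ by definition.

**Lemma 3.3.** *If $x\in U$, $\|x-p\|\le10R_0$ and $\|g(x)\|\le10^5\gamma$, then*

$$2\|g(T^\nu x)\|-\|g(x)\|\le300\gamma.$$

*Proof.* Let $G=\|g(x)\|$. By (F1), Lemma 3.2 applies at $x$. If $G\le100\gamma$, the claim follows from $\|g(T^\nu x)\|\le2G$.

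Suppose that $G>100\gamma$ and $\|g(T^\nu x)\|>G/2$. Put $k=\lfloor10^{-6}/\tau\rfloor\ge2\nu$ and $x'=T^kx$. By (3.4) and (3.5),

$$f(x)-f(x')\ge\tfrac12(k-\nu)(0.4G)^2\ge0.04\,kG^2.$$

On the other hand, $x'\in U$, $\|x'-x\|\le2kG$ and $\|x-p\|\le kG$. Thus (3.1) gives

$$f(x)-f(x')=g(p)^T(x-x')+D(x,p)-D(x',p)\le kG^2\left(0.02+6\tau k+\frac{4K}k\right)<0.03\,kG^2.$$

This is a contradiction. □

The next lemma brings a point on the wall back to the floor. On the wall we use only (A1). A continuity argument excludes the possibility that the gradient steps stall there.

**Lemma 3.4.** *There is $c_0=c_0(K)>0$ with the following property. Let $z\in U$ satisfy $\|z-p\|\le2R_0$ and $\|g(z)\|\le3200\gamma$. Suppose that*

$$\|y-z\|\le d,\qquad 10^5J\gamma\le d\le c_0\min\{\gamma/\tau,\bar r\}.$$

*Then $x^+=T^{\nu J}y$ lies in $U$, and*

$$\|g(x^+)\|\le400\gamma,\qquad \|x^+-y\|\le10\nu d.$$

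*All the points $y,Ty,\dots,x^+$ lie in $\omega_r$.*

*Proof.* Choose $c_0$ so that $(11\nu+40K/\theta)c_0\le10^{-6}$. For $s\in[0,1]$ define

$$y_j(s)=T^{\nu j}(z+s(y-z)),\qquad G_j(s)=\|g(y_j(s))\|,$$

$$\mu(s)=\max\Big\{0,\ \max_{0\le j<J}\big(2G_{j+1}(s)-G_j(s)\big)\Big\}.$$

The function $\mu$ is continuous. Since $\nu J\le1/\tau$, Lemma 3.2 bounds the gradient by $6400\gamma$ on the polygon from $z$ to $y_J(0)$. Hence $\mu(0)<\bar\mu:=2\cdot10^4\gamma$.

We claim that if $\mu\le\bar\mu$ on $[0,s]$, then $\mu(s)\le300\gamma$.

First consider any parameter value at which $\mu\le\bar\mu$. By (F2) and (A1), $G_0\le3200\gamma+d\le2d$. Since $G_{j+1}\le(G_j+\mu)/2$, we have

$$G_j\le2^{1-j}d+\mu,\qquad \sum_{j\le J}G_j\le5d,\qquad G_J\le\gamma+\mu. \tag{3.6}$$

Let $\tau_1=2\theta/K$, so that $2\nu\le10^{-6}/\tau_1$. If $\|y_j-z\|\le11\nu d$, then the ball of radius $16G_j/\tau_1\le40Kd/\theta$ about $y_j$ lies in $\omega_r$ by (F2). By (A1), the triple $(y_j,\tau_1,16G_j)$ is then split. Lemma 3.2 shows that the polygon from $y_j$ to $y_{j+1}$ has gradient norm at most $2G_j$ and length at most $2\nu G_j$, and that

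$$G_{j+2}\ge G_{j+1}-G_j/10. \tag{3.7}$$

By (3.6) and induction, this holds for every $j<J$. The whole polygon has length at most $10\nu d$ and stays within $11\nu d$ of $z$. In particular, it stays in $\omega_r$ and within $10R_0$ of $p$.

Now suppose that $\mu(s)>0$, and let $j$ attain the maximum. Then $G_j<2G_{j+1}$.

*Case 1.* If $j+1<J$, then (3.7) gives $G_{j+2}\ge0.8G_{j+1}$. Thus $\bar\mu\ge2G_{j+2}-G_{j+1}\ge0.6G_{j+1}$.

*Case 2.* If $j+1=J$, then $G_{j+1}\le\gamma+\bar\mu$ by (3.6).

In both cases $G_j\le4\bar\mu$, and consequently $G_i\le4\bar\mu$ for $j\le i\le J$. Join $z$ to $y_j(s)$ by three paths:

- the polygon from $z$ to $y_J(0)$;
- the curve $y_J(s')$, $0\le s'\le s$;
- the reversed polygon from $y_J(s)$ to $y_j(s)$.

On all three, the gradient norm is at most $8\bar\mu<10^6\gamma$ and the distance from $p$ is at most $10R_0$. Hence $y_j(s)\in U$. Lemma 3.3 now gives $\mu(s)\le300\gamma$, proving the claim.

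By the claim and continuity, $\mu\le300\gamma$ on $[0,1]$. The first two paths show that $x^+=y_J(1)\in U$, and (3.6) gives $\|g(x^+)\|\le301\gamma$. □

We next show that the extrapolation error in (2.1) is of second order, although no smoothness of the floor has been assumed.

**Lemma 3.5.** *There are $c_1,C_1>0$, depending only on $K$, with the following property. Let $x^-,x\in U$ lie within $R_0$ of $p$ and have gradient norms at most $400\gamma$. Suppose that*

$$t=\|x-x^-\|\le c_1\min\{\gamma/\tau,\sqrt{\gamma\bar r/\tau}\}.$$

*Let $y=x+\beta(x-x^-)$ with $0\le\beta\le2$. Then $x^+=T^{\nu J}y$ lies in $U$, $\|g(x^+)\|\le400\gamma$, and*

$$\|x^+-y\|\le C_1(\tau t^2/\gamma+J\gamma). \tag{3.8}$$

*All the points $y,Ty,\dots,x^+$ lie in $\omega_r$.*

*Proof.* Put $G=400\gamma$. By (F1), Lemma 3.1(a) applies to the triple $(x,16\tau,8G)$. Let $\Psi_+$ be the resulting inverse, and define

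$$z(v)=\Psi_+(g(x)+v),\qquad F(v)=16\tau(y-x)+G\,\frac{y-z(v)}{\max\{\|y-z(v)\|,G\}}.$$

If $c_1\le1$, then $F$ maps the ball $\|v\|\le3G$ continuously into itself. By Brouwer's theorem it has a fixed point $v$. The point $z=z(v)$ is joined to $x$ by a $(16\tau,8G)$-short path, so $z\in U$ and $\|g(z)\|\le3200\gamma$.

Let $\rho=\|y-z\|$ and $w=g(z)-g(x)$, and suppose that $\rho>G$. The fixed point equation reads $w=(16\tau+G/\rho)(y-z)$. Hence

$$16\tau\rho^2+G\rho=\beta w^T(x-x^-)-w^T(z-x).$$

The two inner products are

$$w^T(x-x^-)=D(x^-,z)-D(x^-,x)-D(x,z),\qquad w^T(z-x)=D(z,x)+D(x,z).$$

By (3.1), each of these values of $D$ has modulus at most $\tau(3t+\rho)^2+81KG^2$. It follows that

$$16\tau\rho^2+G\rho\le144\tau t^2+16\tau\rho^2+648KG^2.$$

Thus, whether or not $\rho>G$,

$$\rho\le d:=\tau t^2/\gamma+3\cdot10^5KJ\gamma.$$

By (F2), $d\le(c_1^2+3\cdot10^5KJ\sqrt\tau)\min\{\gamma/\tau,\bar r\}$. For small $c_1$ and $\tau_0$, this $d$ satisfies the hypothesis of Lemma 3.4, and $\|z-p\|\le R_0+2t+d\le2R_0$. That lemma gives all the conclusions, with $C_1=3\cdot10^6K\nu$. □

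We now fix $c=\min\{c_1/2,\,10^{-6}/C_1\}$. The following theorem takes the place of the sufficient descent condition.

**Theorem 3.1.** *If the pass reaches Step 5, it applies (2.1) at most $2J+1+4R/\ell$ times and evaluates gradients only in $\omega_r$. Its last point $q$ satisfies*

$$f(q)\le f(p)-\frac{c\gamma^2}{320\tau},\qquad\|g(q)\|\le400\gamma.$$

*Proof.* Since $\|g(q_1)\|>\gamma/2$, (3.4) shows that all gradients in Step 4 have norm greater than $\gamma/4$. So $f(p)-f(q_1)\ge N\gamma^2/32$. Also $q_1\in U$, $\|g(q_1)\|\le2\gamma$ and $\|s_1\|\le2N\gamma$. By (3.1),

$$-g(p)^Ts_1\ge N\gamma^2/32-2\tau N^2\gamma^2\ge N\gamma^2/40.$$

Write $u_j=s_j/\|s_j\|$ and $t_j=\beta_j\|s_j\|=\min\{2\|s_j\|,\ell\}$. By (F2), $\ell\ge c\gamma\tau^{-3/4}$. For small $\tau_0$ this gives $\|s_1\|\le\ell/2$ and

$$g(p)^Tu_1\le-\frac\gamma{80},\qquad t_1\ge\frac{J\gamma}{20c},\qquad\frac{J\gamma}{\ell^2}\le\frac\tau\gamma. \tag{3.9}$$

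We prove by induction that every computed point $q_j$, $j\ge1$, satisfies

$$q_j\in U,\quad\|g(q_j)\|\le400\gamma,\quad\|s_j\|\le2\ell,\quad t_j\ge t_1,\quad\|u_j-u_1\|\le\tfrac1{160}.$$

This holds for $j=1$. Suppose it holds up to $j$ and that (2.1) is applied at $j$. Lemma 3.5 applies at each $i\le j$, and in particular gives the first two properties for $q_{j+1}$. Since $\|s_i\|\le2t_i$, (3.8) and (3.9) give

$$\eta_i:=\frac{\|s_{i+1}-\beta_is_i\|}{t_i}\le C_1\left(\frac{4\tau t_i}\gamma+\frac{J\gamma}{t_i}\right)\le24C_1c\le\frac14.$$

Therefore $\|s_{i+1}\|\le5\ell/4$ and $t_{i+1}\ge\min\{3t_i/2,\ell\}$.

The directions $u_1,\dots,u_j$ are close to $u_1$, and $\|q_j-p\|<R$. Hence $\sum_{i\le j}\|s_i\|\le2R$ and $\sum_{i\le j}t_i\le4R$. Separating the indices with $t_i<\ell$ from those with $t_i=\ell$, we get $\sum_{i\le j}1/t_i\le3/t_1+4R/\ell^2$. By (3.9),

$$\|u_{j+1}-u_1\|\le2\sum_{i\le j}\eta_i\le2C_1(16c+60c+4c)\le\frac1{160}.$$

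This completes the induction.

Since $\ell/t_1\le1/\tau$, at most $2J+1$ steps have $t_j<\ell$. At most $4R/\ell$ steps have $t_j=\ell$. So the loop ends, at a point $q\in U$ with $R\le\|q-p\|\le3R$. Every direction satisfies $g(p)^Tu_j\le-\gamma/160$, so (3.1) gives

$$f(q)-f(p)\le-\frac{\gamma R}{160}+9\tau R^2+K(401\gamma)^2=\frac{\gamma^2}\tau\left(-\frac c{160}+9c^2+401^2K\tau\right).$$

For small $\tau_0$ this is the stated decrease. □

**Theorem 3.2.** *Suppose that Assumption 1 holds, with $Q\ge1$ and $\kappa\ge2$. Then Algorithm 1 returns an $\epsilon$-solution after at most*

$$C(K)\,Q\log\kappa\left(\log\kappa+\sqrt{\frac{\epsilon}{a\bar r}}\right)$$

*gradient evaluations, all at points of $\omega_r$. The constant $C(K)$ depends only on $K$.*

*Proof.* Consider a pass that ends in Step 3. While the segment $p-sg(p)$, $0\le s\le1$, stays in $\omega$, the derivative of $f$ along it is at most $-(1-s)\gamma^2$. So the segment does stay in $\omega$, and the gradient norm at most doubles. The function decreases by at least $\gamma^2/2\ge\tau_0\epsilon^2/(4\cdot10^{14}a)$.

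A pass that ends in Step 4 does not increase $f$, by (3.4). A pass that ends in Step 6 decreases $f$ by a constant multiple of $\gamma^2/\tau=\epsilon^2/(2\cdot10^{14}a)$, by Theorem 3.1. Thus $f(p)\le f(x_0)$ always holds, and the number $P$ of passes ending in Step 3 or Step 6 is at most $C(K)Q$.

Each of these $P$ passes multiplies $\gamma$ by less than $2^9$. Each pass ending in Step 4 at least halves $\gamma$, and the first such pass has $\gamma\le\epsilon\sqrt\kappa$ because $\tau\le1$. Hence at most $1+9P+\log_2\kappa$ passes end in Step 4.

Finally, $\tau\ge a=1/\kappa$ and $\gamma/\tau\le\epsilon/a$. Therefore

$$J\le\lceil\log_2\kappa\rceil,\qquad R/\ell\le1+\sqrt{\epsilon/(a\bar r)}.$$

Step 4 costs at most $N+1$ gradients, and each use of (2.1) costs $\nu J$. Adding these costs proves the bound. □

## 4. LOWER BOUNDS AND TEST FUNCTIONS

In this section $L$ is again arbitrary. We construct a valley that turns into a new coordinate direction at regular intervals, in the manner of the chain functions of [4].

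Assume $Q\ge32$ and $\kappa\ge2/\theta$. Let $0<w\le w_*:=\theta\epsilon/(2a)$, and put

$$l=\sqrt{24w\epsilon/a},\qquad u_*=\frac{\Delta}{4\epsilon},\qquad M=\lfloor u_*/l\rfloor.$$

Since $u_*/l\ge2$, we have

$$M\ge\frac Q{40}\sqrt{\frac\epsilon{aw}}. \tag{4.1}$$

Let $S(t)=6t^5-15t^4+10t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Then $S\in C^2$, $|S'|\le2$ and $|S''|\le6$. For orthonormal $e_1,\dots,e_M\in\mathbb R^{2M}$, define

$$\xi(u)=2w\sum_{i=1}^MS(u/l-i+1)e_i,\qquad \phi(u)=-2\epsilon\int_0^u\left[1-S\Big(\frac{a(t-u_*)}{8\epsilon}\Big)\right]dt.$$

These functions satisfy

$$\|\xi'\|^2\le\theta,\qquad\|\xi''\|\le\frac a{2\epsilon},\qquad|\phi''|\le\frac a2,\qquad\phi\ge-\frac\Delta2-\frac{16\epsilon^2}a\ge-\Delta.$$

For $x=(u,v)\in\mathbb R\times\mathbb R^{2M}$, put $z=v-\xi(u)$ and

$$f(x)=\phi(u)+\frac{3L}8\|z\|^2,\qquad x_0=0. \tag{4.2}$$

**Lemma 4.1.** *For the function (4.2), $\|z\|<5\bar r$ on $\omega_r$. If $5\bar r\le w_*$, then Assumption 1 holds with $K=2$. Moreover, $\|g(x)\|>\epsilon$ whenever $u\le u_*$.*

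*Proof.* On $\omega$ we have $\|z\|^2\le16\Delta/(3L)$, and $z$ is a $2$-Lipschitz function of $x$. This gives the first claim.

Let $A=[-\xi'(u),\ I]$. Then $\nabla^2f=\frac{3L}4A^TA+E$, where the only nonzero entry of $E$ is $\phi''-\frac{3L}4z^T\xi''$. The matrix $A^TA$ has one zero eigenvalue, and its other eigenvalues lie in $[1,1+\theta]$. Since $\nabla_vf=\frac{3L}4z$,

$$\|E\|\le\frac a2+\frac a{2\epsilon}\cdot\frac{3L}4\|z\|\le\frac a2\left(1+\frac{\|g\|}\epsilon\right).$$

When $\|z\|\le w_*$, the middle expression is at most $\theta L/2$. Weyl's inequalities now give (A1) and (A2).

For $u\le u_*$, the derivative of $f$ along $(1,\xi'(u))$ equals $-2\epsilon$. This proves the last claim. □

**Theorem 4.1.** *Let $K=2$, $Q\ge32$, $\kappa\ge2/\theta$ and $r\ge0$. For every deterministic method that queries $f$ and $g$, there are a dimension and a function satisfying Assumption 1 on which the method needs at least*

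$$c_2\,Q\left(1+\sqrt{\frac\epsilon{a\bar r}}\right)$$

*queries to find an $\epsilon$-solution. Here $c_2>0$ is an absolute constant, and the output counts as a query.*

*Proof.* There are two cases.

*Case 1: $5\bar r>w_*$.* Then $\epsilon/(a\bar r)\le10/\theta$. By [4, Theorem 1], every deterministic method needs $\Omega(a\Delta/\epsilon^2)$ queries to find a point with $\|g\|\le\epsilon$ on some smooth function with $a$-Lipschitz gradient and initial gap at most $\Delta$. Such a function satisfies Assumption 1 because $a\le\theta L/2$.

*Case 2: $5\bar r\le w_*$.* Take $w=5\bar r$. In (4.2), replace $\|z\|^2$ by $\chi(\|z\|^2)$, where $\chi$ is smooth and nondecreasing, $\chi(t)=t$ for $t\le w^2$, and $\chi$ is constant for $t\ge2w^2$.

The new function exceeds $\Delta$ wherever $\|z\|\ge w$. It therefore has the same set $\omega$ and agrees with (4.2) near $\omega_r$. Its derivative along $(1,\xi'(u))$ is also unchanged, so Lemma 4.1 remains valid.

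At the $k$-th query $(u,v)$, where $k\le M$, choose $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to the $v$-components of the first $k$ queries.

- If $u\ge kl$, then $z^Te_k=-2w$. Near this query $f$ equals $\phi$ plus a fixed constant, and the query lies outside $\omega$.
- If $u<kl$, then near this query $f$ depends only on $e_1,\dots,e_k$, and $\|g\|>\epsilon$.

In both situations the answer is independent of the later choices, and the query is not an $\epsilon$-solution. So more than $M$ queries are needed. Since $\epsilon/(a\bar r)\ge1$, the result follows from (4.1). □

For $r=0$, the quantity (1.5) equals $Q+Q^{3/4}\kappa^{1/4}$. The next theorem shows that descent methods incur the second term even when Assumption 1 holds on a wide neighbourhood.

**Theorem 4.2.** *Let $Q\ge32$ and $\kappa\ge100Q/\theta^2$. There is a function satisfying Assumption 1 with $K=2$ and $r=\theta\epsilon/(10a)$ that has both of the following properties.*

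*(a) Algorithm 1 finds an $\epsilon$-solution with $O(Q\log^2\kappa)$ gradient evaluations.*

*(b) Every sequence with*

$$x_k\in\omega,\qquad x_{k+1}\in x_0+\operatorname{span}\{g_0,\dots,g_k\} \tag{4.3}$$

*satisfies $\|g_k\|>\epsilon$ for all $k<Q^{3/4}\kappa^{1/4}/90$.*

*Proof.* Use (4.2) with $w=5\sqrt{\Delta/L}$. The hypothesis on $\kappa$ gives $w\le5r=w_*$. Part (a) follows from Lemma 4.1 and Theorem 3.2.

For (b), let $V_k=\mathbb R\times\operatorname{span}\{e_1,\dots,e_k\}$. Suppose that $k<M$ and $x_k=(u,v)\in V_k\cap\omega$. Lemma 4.1 with $r=0$ gives $\|z\|<w$. Hence $u<(k+1)l$, since otherwise $z^Te_{k+1}=-2w$. It follows that $g_k\in V_{k+1}$ and $\|g_k\|>\epsilon$. By induction this holds for all $k<M$, and (4.1) gives $M\ge Q^{3/4}\kappa^{1/4}/90$. □

Condition (4.3) holds for (1.2) with any $\beta_k$, including MMSSS2, and with any line search that does not increase $f$. It also holds with the nonmonotone line search of [14], and for three-term and BFGS directions built from past gradients and steps, starting from a scalar matrix. Algorithm 1 run with $r=0$ satisfies (4.3) as well, so the exponent $1/4$ is sharp for sequences of this kind.

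We finish by returning to the test functions (1.4).

**Corollary 4.1.** *Let $\varphi$ and $h$ be $C^2$. Suppose that $\varphi+\|h\|^2$ has compact sublevel sets, that $h'$ has full row rank on $\{h=0\}$, and that $h(x_0)=0$. For all sufficiently large $\Lambda$ and all $\epsilon\in(0,1]$, Algorithm 1 with suitable parameters finds an $\epsilon$-solution of (1.4) with at most $C\epsilon^{-2}\log^2\Lambda$ gradients. The constant $C$ depends only on $\varphi$, $h$ and $x_0$.*

*Proof.* Put $\psi=\varphi+\|h\|^2$ and $\Delta=1+\psi(x_0)-\min\psi$. For $\Lambda\ge2$, the set $\omega$ lies in a fixed compact set, and $(\Lambda-1)\|h\|^2\le2\Delta$ on $\omega$. Thus $\|h\|\le C(\Lambda^{-1/2}+r)$ on $\omega_r$ for $r\le1$.

By compactness, for small $r$ and large $\Lambda$ the singular values of $h'$ on $\omega_r$ lie in a fixed interval $[\sigma_1,\sigma_2]$ with $\sigma_1>0$. On this set,

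$$\nabla^2f=2\Lambda h'^Th'+E,\qquad\|E\|\le C(1+\Lambda\|h\|).$$

For a sufficiently small fixed $r>0$ and all large $\Lambda$, we have $\|E\|\le\theta\Lambda\sigma_1^2$. This gives (A1) with $L=3\Lambda\sigma_2^2$ and $K=3\sigma_2^2/\sigma_1^2$.

Finally, $g=\nabla\varphi+2\Lambda h'^Th$ implies $\Lambda\|h\|\le C(1+\|g\|)$. So (A2) holds with a constant $a\ge1$ independent of $\Lambda$ and $\epsilon$, and Theorem 3.2 applies. □

The corollary covers the Extended Rosenbrock, Extended White & Holst and Extended Maratos functions [15] used in [3], with the coefficient $100$ replaced by $\Lambda$ and with any initial point on the valley floor.

## 5. CONCLUSION

Under Assumption 1, the dimension-free deterministic complexity of descending a curved valley is given by (1.5), up to a factor of order $\log^2\kappa$, in the parameter range of Theorem 4.1. With the other parameters fixed, the cost is polylogarithmic in $\kappa$ when the assumption holds on a neighbourhood of fixed width. It is of order $\kappa^{1/4}$, up to logarithms, when the assumption holds only on the level set.

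No modification of $\beta_k$ attains the polylogarithmic bound under a descent line search. Any method whose iterates stay in the span of its past gradients must leave the level set to attain it.

These results concern orders of growth. The constants in the proofs are far too large for practical use, the algorithm needs the problem parameters, and no numerical performance is claimed. The exact logarithmic factor, the best dependence on $K$, and the largest admissible $\theta$ remain open.

## REFERENCES

[1] R. Fletcher, C. M. Reeves: *Function minimization by conjugate gradients*, The Computer Journal, **7**(2) (1964), 149–154.

[2] L. Zhang: *An improved Wei-Yao-Liu nonlinear conjugate gradient method for optimization computation*, Appl. Math. Comput., **215**(6) (2009), 2269–2274.

[3] M. Malik, M. Mamat, S. S. Abas, I. M. Sulaiman, Sukono: *A new modification of NPRP conjugate gradient method for unconstrained optimization*, Adv. Math. Sci. J., **9**(7) (2020), 4955–4970.

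[4] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford: *Lower bounds for finding stationary points I*, Math. Program., **184** (2020), 71–120.

[5] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford: *"Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions*, Proc. ICML, 2017.

[6] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan: *Big-step-little-step: efficient gradient methods for objectives with multiple scales*, Proc. COLT, 2022; arXiv:2111.03137.

[7] B. Goujaud, D. Scieur, A. Dieuleveut, A. Taylor, F. Pedregosa: *Super-acceleration with cyclical step-sizes*, Proc. AISTATS, 2022; arXiv:2106.09687.

[8] H. Su, L. Zhang, J. Zhao: *First-order optimization under uniform nondegeneracy: geometry, computation, and information*, arXiv:2609.06946, 2026.

[9] I. M. Gelfand, M. L. Tsetlin: *The principle of nonlocal search in automatic optimization systems*, Dokl. Akad. Nauk SSSR, **137** (1961), 295–298.

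[10] C. W. Gear, I. G. Kevrekidis: *Projective methods for stiff differential equations: problems with gaps in their eigenvalue spectrum*, SIAM J. Sci. Comput., **24**(4) (2003), 1091–1106.

[11] D. Davis, D. Drusvyatskiy, L. Jiang: *Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth*, arXiv:2409.19791, 2024.

[12] J. Zhang, T. He, S. Sra, A. Jadbabaie: *Why gradient clipping accelerates training: a theoretical justification for adaptivity*, Proc. ICLR, 2020.

[13] F. John: *On quasi-isometric mappings, I*, Comm. Pure Appl. Math., **21** (1968), 77–110.

[14] L. Grippo, F. Lampariello, S. Lucidi: *A nonmonotone line search technique for Newton's method*, SIAM J. Numer. Anal., **23**(4) (1986), 707–716.

[15] N. Andrei: *An unconstrained optimization test functions collection*, Adv. Model. Optim., **10**(1) (2008), 147–161.
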